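\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eoproof}{\hspace*{\fill}$\square$}
\DeclareMathOperator{\dist}{dist}

\title{Steepest-Descent Circuit Augmentation is Exponential in Every Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Steepest-descent augmentation solves a linear program by following circuits that give the largest improvement per unit of a norm. The circuits and the norm both depend on the system used to describe the feasible region. A bad example for the scheme therefore leaves open whether the example is only badly represented.

We show that a better representation need not exist. There is an $n$-dimensional polytope with at most $2n+1$ facets, a starting vertex, and $n$ objectives such that, for every inequality description and in fact for every norm, one of the objectives requires $2^{n/4-1}$ steps.

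Our main result shows that the obstruction persists when the norm may change at every step. For $n=2qk+1$, we construct a polytope of polynomial encoding length on which every collection of $n^q$ norms requires $n^k/2$ steps for some objective, even if the norm for each step is selected with knowledge of the optimum. It follows that $n^{\Theta(n)}$ representations are necessary and sufficient to make the scheme polynomial on polytopes with polynomially many facets. We also determine the order of the worst-case number of steps under the best representation in every fixed odd dimension.
\end{abstract}

\section{Introduction}

The \textit{circuits} of a polyhedron form a test set for linear programming: a feasible point that is not optimal can always be improved along one of them \cite{g-75}. A rule for selecting the circuit turns this fact into an \textit{augmentation scheme}. De Loera, Hemmecke, and Lee \cite{dhl-15} studied the \textit{steepest-descent} rule, which extends the minimum-mean cycle canceling algorithm of Goldberg and Tarjan \cite{gt-89} to linear programs in standard form.

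Borgwardt and Viss \cite{bv-18} carried the rule over to a general polyhedron $\{x \colon Ax=b,\ Bx\le d\}$. Their scheme takes a maximal step along a feasible circuit $g$ that minimizes $c^Tg/\|Bg\|_1$. They compute such a circuit in polynomial time from a polyhedral model, and they bound the number of steps by the number of circuits. They also show that this number can change by an exponential factor when the same polyhedron is written in a different way.

This sensitivity could be an advantage. Scaling the rows of $B$ changes the norm. Adding redundant rows changes it further and creates new circuits. Neither operation affects the feasible region. We ask whether every polytope has a representation, or at least a manageable collection of representations, in which steepest descent is efficient. The answer is no, even if unlimited time may be spent on finding the representations and they may have any size.

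\subsection{Bounds for Steepest Descent}

Steepest descent takes polynomially many steps on network flow problems \cite{gt-89}, and related rules do so on $0/1$-polytopes \cite{dks-22}. Computational experiments are reported in \cite{bv-20}. For general programs, Ekbatani, Natura, and V\'egh \cite{env-22} give a bound that is polynomial in the dimensions and in the \textit{circuit imbalance} of the matrix. The imbalance can drop enormously under rescaling, and a nearly optimal rescaling can be computed efficiently \cite{dhnv-24}. Schemes that weight the constraints by their current slacks converge in weakly polynomially many steps \cite{ms-00}, and Natura \cite{n-26} recently showed that circuit walks of strongly polynomial length always exist. These results make it plausible that well-chosen weights are all that steepest descent lacks.

The closest lower bounds concern the simplex method. Goldfarb and Sit \cite{gs-79} showed that the Euclidean steepest-edge rule is exponential, and Black \cite{b-25} proved this for any prescribed norm. See also Black and Xue \cite{bx-26} on the related question for coherent paths. Black flattens a polytope with a large shadow until steepness is governed by a single linear functional, and we borrow this idea. However, a norm chosen \textit{after} the polytope can undo any flattening. Our task is to build one polytope whose flattened parts cannot all be undone, even by exponentially many norms working together.

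The other ingredients we borrow are classical. Our folding inequalities are a version of the long parametric paths of Murty \cite{m-80} and the deformed products of Amenta and Ziegler \cite{az-99}. We place them on the dual of a cyclic polytope \cite{g-63}, and we count with the sunflower argument of Erd\H{o}s and Rado \cite{er-60}.

\subsection{Main Results}

We begin in Section~\ref{sec:rep} by observing that a representation affects steepest descent only through a norm. This covers row scalings, redundant inequalities, affine changes of variables, and conversion to standard form. Our lower bounds hold for \textit{all} norms, all step lengths, and all ways of breaking ties. In particular, they also apply to Euclidean steepest descent under any linear preconditioner.

In Section~\ref{sec:construction}, we replace the edges of a truncated cone by very thin bundles of faces, and we attach one objective to each bundle. The key result is Theorem~\ref{thm:key}. If a norm permits a long step in each of sufficiently many bundles, then a linear combination of these steps is steeper than one of them, which is impossible.

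In Section~\ref{sec:applications}, we apply the construction to two cones. The nonnegative orthant gives a polytope with at most $2n+1$ facets on which every norm needs $2^{n/4-1}$ steps for one of $n$ objectives (Theorem~\ref{thm:single}). A cone of nonnegative polynomials gives our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:tradeoff}):

\begin{quote}
\textit{Let $n=2qk+1$. There is an $n$-dimensional polytope of encoding length $n^{O(1)}$, with a vertex $x_0$ and a finite list of objectives, that has the following property. For any collection of $n^q$ norms and all but an $n^{-3}$ fraction of the objectives, every walk from $x_0$ to an optimum in which each step is steepest for some norm of the collection has at least $n^k/2$ steps.}
\end{quote}

Three consequences follow. First, any schedule of representations that is chosen independently of the objective needs $n^{\Omega(\sqrt n)}$ steps, even if it draws a new random representation at each step (Corollary~\ref{cor:schedule}). Second, a polynomial number of steps requires a collection of $n^{\Omega(n)}$ norms, while one representation per vertex always suffices (Corollary~\ref{cor:advice}). Up to a constant factor, selecting a good representation thus takes as many bits of information about the objective as naming an optimal basis. Third, in fixed odd dimension $n$, the worst case over polytopes with $f$ facets under the best representation is $\Theta(f^{\lfloor n/2\rfloor})$ steps (Corollary~\ref{cor:fixed}).

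In all of these results, the starting vertex is fixed and the hard objective depends on the norms. Proposition~\ref{prop:onestep} shows that this dependence is unavoidable. We make no claim about approximately steepest directions or about general extended formulations.

\section{Steepest Descent and Representations}\label{sec:rep}

Throughout, $P\subseteq\R^n$ is a full-dimensional polytope over which we minimize $c^Tx$.

\subsection{Representations as Norms}

\begin{definition}\label{def:step}
Let $\|\cdot\|$ be a norm on $\R^n$ and let $x,x'\in P$ be distinct. The move from $x$ to $x'$ is a steepest-descent step if its steepness $\varepsilon:=c^T(x-x')/\|x'-x\|$ is positive and
\[
c^T(x-y)\le\varepsilon\|y-x\|\qquad\text{for all } y\in P.
\]
\end{definition}

A \textit{representation} of $P$ is a system $Ax=b$, $Bx\le d$, in any number of variables, together with an affine map that takes its solution set bijectively onto $P$. The function $\|Bg\|_1$ is a norm on the directions of the solution set, and the map transfers it to a norm on $\R^n$. A steepest-descent circuit minimizes $c^Tg/\|Bg\|_1$ over all feasible directions, not only over circuits \cite[Lemma~2]{bv-18}. Hence, every augmentation of the scheme in \cite{bv-18} is a step in the sense of Definition~\ref{def:step}.

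The same is true after converting $Bx\le d$ to standard form by adding slacks and writing $x=x^+-x^-$. Every feasible direction $g$ of $P$ has a feasible lift whose $1$-norm is $\|g\|_1+\|Bg\|_1$, obtained from the positive and negative parts of $g$. No lift is shorter. The augmentations therefore project to steepest-descent steps for this norm. The projected steps need not be maximal, and Definition~\ref{def:step} does not require that they are.

Our lower bounds use only one property of such a step: no steeper direction becomes available along the way.

\begin{lemma}\label{lem:along}
Let $\bar x$ be a point on a steepest-descent step of steepness $\varepsilon$. If $\bar x+\tau h\in P$ for some $\tau>0$, then $-c^Th\le\varepsilon\|h\|$.
\end{lemma}
\begin{proof}
Let the step begin at $x$. By Definition~\ref{def:step} and the triangle inequality,
\[
c^T(x-\bar x)-\tau c^Th\le\varepsilon\|\bar x-x\|+\varepsilon\tau\|h\|.
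\]
The first terms on the two sides are equal.
\eoproof\end{proof}

\subsection{Two Upper Bounds}

The following two simple facts will show that our lower bounds are tight. The first is a bound that, unlike the number of circuits, does not depend on the representation. Its proof uses the sign-compatibility argument of \cite{dhl-15,bv-18}.

\begin{proposition}\label{prop:faces}
In any representation, the number of maximal steepest-descent steps is smaller than the number of nonempty faces of $P$. If $n$ is fixed and $P$ has $f$ facets, it is $O(f^{\lfloor n/2\rfloor})$.
\end{proposition}
\begin{proof}
We work in the variables of the representation. Suppose that iterates $x_s$ and $x_t$ with $s<t$ lie in the relative interior of the same face. They have the same feasible directions, and hence the same maximum steepness $\varepsilon>0$. Steepness does not increase along the walk by Lemma~\ref{lem:along}, so all steps between them have steepness $\varepsilon$. Thus
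\[
\varepsilon\sum_{i=s}^{t-1}\|B(x_{i+1}-x_i)\|_1=c^T(x_s-x_t)\le\varepsilon\|B(x_t-x_s)\|_1 .
\]
It follows that each component of $Bx_i$ is monotone for $s\le i\le t$. The inequality that stops the step from $x_s$ is then slack at $x_s$ and tight at $x_t$, a contradiction. The last statement follows from the Upper Bound Theorem \cite{m-70}.
\eoproof\end{proof}

The second fact is that a representation tailored to the optimum solves the program at once.

\begin{proposition}\label{prop:onestep}
Let $x_0$ and $v$ be distinct vertices of $P$. There is a representation of $P$ in which, for every objective such that $v$ is optimal and $x_0$ is not, the maximal steepest-descent step from $x_0$ ends at $v$.
\end{proposition}
\begin{proof}
Write $P=\{x\colon Bx\le d\}$, and let $C$ be a matrix whose kernel is spanned by $v-x_0$. For $\Lambda>0$, append the rows of $\Lambda C$ as redundant inequalities. The resulting norm is $\|Bg\|_1+\Lambda\|Cg\|_1$.

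Every maximal step from $x_0$ ends in the union $F$ of the facets that do not contain $x_0$. On $F$, the function $\|C(y-x_0)\|_1$ vanishes only at $y=v$. Subdivide $F$ into finitely many polytopes on which this function and $\|B(y-x_0)\|_1$ are affine. Comparing values at their vertices shows that, for large $\Lambda$, the point $v$ is the unique point of $F$ nearest to $x_0$. Since $v$ also gives the largest improvement, $v-x_0$ is the unique steepest direction.
\eoproof\end{proof}

\section{A Polyhedral Construction that Forces Short Steps}\label{sec:construction}

In this section, we build a polytope from a cone $\{x\colon Yx\ge0\}$. Near each relevant edge of the cone, the polytope computes an iterated zigzag function of the height along that edge. A straight step that follows this function must be short.

\subsection{The Polytope and its Objectives}

Fix integers $q,k\ge1$ and $R\ge2$. Let $Y\in\Z^{M\times n}$ have rank $n$, and suppose that $Yw=\mathbf 1$ for some $w$. Let $Y_i$ denote the $i$th row, and set
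\[
z(x):=\sum_{i=1}^MY_ix,\qquad |x|:=\|Yx\|_\infty .
\]
We call $z(x)$ the \textit{height} of $x$. The norm $|\cdot|$ is used only for estimates and is unrelated to the norm used for steepest descent.

The row indices are partitioned into \textit{pairs} $(p,r)$ with $p<r$. Each pair is assigned a \textit{position} $(b,\ell)$ with $1\le b\le q$ and $1\le\ell\le k$, and every position receives at least one pair. The rows at positions $(b,1),\dots,(b,k)$ form \textit{group} $b$. Within a group, rows at earlier positions have smaller indices.

\begin{definition}
For $u\in\R^n$, let $Z(u):=\{i\colon Y_iu=0\}$. The vector $u$ is admissible if $Yu\ge0$, $z(u)=1$, and $Z(u)$ consists of $n-1$ linearly independent rows that meet at most one pair at each position. A group is intact for $u$ if $Z(u)$ contains a whole pair at each position of the group.
\end{definition}

There are finitely many admissible vectors. Choose an integer $H\ge M$ with the following properties:
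\begin{enumerate}
\item[(H1)] $Y_iu\ge1/H$ for all admissible $u$ and all $i\notin Z(u)$.
\item[(H2)] $|x|\le H\,\|Y_{Z(u)}x\|_\infty$ for all admissible $u$ and all $x$ with $z(x)=0$.
\item[(H3)] If $x$ lies in the span of admissible vectors $u_1,\dots,u_t$, then $x=\sum_a\lambda_au_a$ for some $\lambda$ with $\|\lambda\|_1\le H|x|$.
\end{enumerate}
Each property bounds the solution of a nonsingular linear system of order at most $n$; for (H3), first pass to a linearly independent subset. By Cramer's rule, we can take $\log H$ polynomial in the encoding length of $Y$. Now set
\[
\delta:=R^{-k},\qquad \gamma_i:=(8R^2)^{-i},\qquad\gamma:=\gamma_M,\qquad
\zeta:=\frac{\gamma^2\delta}{300H^3R^4},\qquad\eta:=\frac{\zeta}{MR^2}.
\]

Consider a pair $(p,r)$ at position $(b,\ell)$. If $\ell=1$, its only \textit{input} is the linear function $\iota(x)=\eta z(x)$. If $\ell>1$, it has one input $\iota(x)=Y_{r'}x$ for each pair $(p',r')$ at position $(b,\ell-1)$. For each pair, each of its inputs, and each $e\in\{1,\dots,R\}$, we have a \textit{folding inequality}:
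\begin{align}
Y_px+2eR\,\iota(x)&\ge\eta\,(2eR-e^2)&&\text{if $e$ is even,}\label{eq:even}\\
2Y_rx+Y_px+2eR\,\iota(x)&\ge\eta\,(2eR-e^2+1)&&\text{if $e$ is odd.}\label{eq:odd}
\end{align}
Note that $Y_px\ge0$ is the case $e=0$ of \eqref{eq:even}. Our polytope is
\[
P_Y:=\{x\in\R^n\colon Yx\ge0,\ z(x)\le1,\ x\text{ satisfies all folding inequalities}\}.
\]
It is bounded because $Y$ has rank $n$, and $w/(2M)$ is an interior point. To each admissible $u$ we attach the objective
\[
c_u^Tx:=\sum_{i\in Z(u)}\gamma_iY_ix-4\zeta z(x).
\]
The encoding lengths of $P_Y$ and $c_u$ are polynomial in $R$ and the encoding length of $Y$.

We call the folding inequalities and the inequalities $Y_ix\ge0$ the \textit{lower inequalities}. The \textit{rows} of a lower inequality are the indices $i$ for which $Y_ix$ appears in it, where the term in $z$ is not counted. All of them belong to one group, and their coefficients lie between $1$ and $2R^2$. The largest of these indices is the \textit{head} of the inequality. Thus the head of \eqref{eq:even} is $p$ and the head of \eqref{eq:odd} is $r$.

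The point $\eta R^2w$ lies in $P_Y$ and has height $\zeta$. We fix as our starting point a vertex $x_0$ of minimum height, so $z(x_0)\le\zeta$. For admissible $u$, let
\[
S_u:=\{x\in P_Y\colon c_u^Tx\le\zeta\}.
\]
The next lemma shows that $S_u$ is a thin neighborhood of the edge in direction $u$, and that a walk to the optimum must cover half of its length.

\begin{lemma}\label{lem:thin}
Let $u$ be admissible. Then $x_0\in S_u$, and every minimizer of $c_u$ over $P_Y$ has height at least $z(x_0)+1/2$. Each $x\in S_u$ satisfies
\[
-4\zeta\le c_u^Tx\le\zeta\qquad\text{and}\qquad 0\le Y_ix\le5\zeta/\gamma\quad\text{for } i\in Z(u).
\]
\end{lemma}
\begin{proof}
We have $\sum_{i\in Z(u)}\gamma_iY_ix_0\le z(x_0)\le\zeta$, so $x_0\in S_u$. Adding a positive multiple of $u$ preserves all lower inequalities. Hence $x_0+(1-z(x_0))u$ is feasible, and its objective value is at most $-3\zeta$. Since $c_u^Tx\ge-4\zeta z(x)$ on $P_Y$, every minimizer has height at least $3/4\ge z(x_0)+1/2$. The remaining bounds follow from $Yx\ge0$ and $z(x)\le1$.
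\eoproof\end{proof}

\subsection{Long Steps}

\begin{definition}
Fix a norm and an admissible vector $u$. A long step for $u$ is a steepest-descent step for $c_u$ in $P_Y$, from some $x\in S_u$ to some $x'$, such that $z(x')$ and $z(x)$ differ by more than $\delta$. We call $u$ easy for the norm if a long step for $u$ exists.
\end{definition}

\begin{lemma}\label{lem:count}
Suppose that $u$ is not easy for any norm in some collection. Consider a walk from $x_0$ to a minimizer of $c_u$ in which every step is a steepest-descent step for some norm of the collection. Then the walk has at least $R^k/2$ steps.
\end{lemma}
\begin{proof}
The objective decreases, so the walk stays in $S_u$. Each step changes the height by at most $\delta=R^{-k}$, and the total change is at least $1/2$ by Lemma~\ref{lem:thin}.
\eoproof\end{proof}

It remains to show that few vectors are easy. We say that an inequality is \textit{tight on a step} if it holds with equality along the whole step, or equivalently at its midpoint. A long step is nearly parallel to $u$, and it must leave some row unconstrained in every intact group.

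\begin{lemma}\label{lem:long}
Consider a long step for $u$ from $x$ to $x'$, and let $g:=(x'-x)/(z(x')-z(x))$.
\begin{enumerate}
\item We have $|g-u|\le\gamma/(60H^2R^4)$.
\item Every inequality of $P_Y$ that is tight on the step is a lower inequality whose rows all lie in $Z(u)$.
\item Every intact group contains a row $j\in Z(u)$ that is not the head of any inequality tight on the step.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $z(g-u)=0$, and Lemma~\ref{lem:thin} gives $\|Y_{Z(u)}(g-u)\|_\infty\le5\zeta/(\gamma\delta)$. The first claim follows from (H2) and the choice of $\zeta$.

The midpoint $\bar x$ of the step satisfies $\delta/2<z(\bar x)<1$. In particular, $z(x)\le1$ is not tight on the step. Lemma~\ref{lem:thin} and (H2) give $|\bar x-z(\bar x)u|\le5H\zeta/\gamma$. By (H1), each $i\notin Z(u)$ therefore satisfies
\[
Y_i\bar x\ge\frac{\delta}{2H}-\frac{5H\zeta}{\gamma}\ge\frac{\delta}{4H}>\zeta .
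\]
All terms on the left side of a lower inequality are nonnegative on $P_Y$, and its right side is at most $\eta(R^2+1)\le\zeta$. This proves the second claim.

For the third claim, let $(p_1,r_1),\dots,(p_k,r_k)$ be the pairs of an intact group that lie in $Z(u)$, in order of position. Suppose that each of these $2k$ rows is the head of an inequality tight on the step. Define the linear functions $\rho_0:=z$ and $\rho_\ell:=Y_{r_\ell}/\eta$. By the second claim and admissibility, a tight folding inequality of the pair $(p_\ell,r_\ell)$ has input $\eta\rho_{\ell-1}$. We show by induction on $\ell$ that, at every point of the step,
\begin{equation}\label{eq:zigzag}
\rho_\ell=\dist\big(R(1-\rho_{\ell-1}),\,2\Z\big)\in[0,1].
\end{equation}

Fix a point $y$ of the step, and let $s:=R(1-\rho_{\ell-1}(y))\in[0,R]$ and $D:=\dist(s,2\Z)$. For $0\le e\le R$, inequalities \eqref{eq:even} and \eqref{eq:odd} read
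\[
Y_{p_\ell}y/\eta\ge s^2-(s-e)^2\quad(e\text{ even}),\qquad
2\rho_\ell(y)+Y_{p_\ell}y/\eta\ge s^2-(s-e)^2+1\quad(e\text{ odd}).
\]
The nearest even $e$ is at distance $D$ from $s$, and the nearest odd $e$ is at distance $1-D$. One of the even inequalities is tight, so $Y_{p_\ell}y/\eta=s^2-D^2$. The strongest odd inequality then becomes $\rho_\ell(y)\ge D$, which also implies $\rho_\ell(y)\ge0$. Some inequality with head $r_\ell$ is tight, so $\rho_\ell(y)=D$. This proves \eqref{eq:zigzag}.

The right side of \eqref{eq:zigzag} is piecewise linear in $\rho_{\ell-1}$ with slopes $\pm R$, and both $\rho_{\ell-1}$ and $\rho_\ell$ are affine along the step. Hence the absolute change in $\rho_\ell$ over the step is $R$ times that in $\rho_{\ell-1}$. The change in $\rho_k$ thus exceeds $R^k\delta=1$, which contradicts $\rho_k\in[0,1]$.
\eoproof\end{proof}

Decreasing the unconstrained row improves the objective at a rate that is enormous compared with $\zeta$. The only way for a norm to prevent this is to make the improving direction very expensive. The following theorem rules that out by assembling the direction from long steps for \textit{other} objectives. It also allows a set $Z_0$ of rows about which we know nothing, since a norm may make any change in them prohibitively expensive.

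\begin{theorem}\label{thm:key}
Fix a norm, admissible vectors $u_1,\dots,u_t$, and a long step for each of them. There is no set $Z_0$ of rows with all of the following properties:
\begin{enumerate}
\item The span of $u_1,\dots,u_t$ is $\{x\colon Y_{Z_0}x=0\}$.
\item Each $u_a$ has an intact group that is disjoint from $Z_0$.
\item Each lower inequality whose rows all lie in $Z_0$ is tight on all of the $t$ steps or on none of them.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $Z_0$ exists. Let $g_1,\dots,g_t$ be the directions of the steps, scaled as in Lemma~\ref{lem:long} and numbered so that $\|g_1\|$ is largest. Write $u:=u_1$ and $c:=c_u$, and let $\bar x$ and $\varepsilon$ be the midpoint and the steepness of the first step. By Lemma~\ref{lem:thin}, this step improves the objective by at most $5\zeta$. Hence
\begin{equation}\label{eq:flat}
\varepsilon\|g_1\|\le5\zeta/\delta .
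\end{equation}
We will construct a steeper feasible direction at $\bar x$.

Take an intact group for $u$ that is disjoint from $Z_0$, and let $j$ be the row of this group given by Lemma~\ref{lem:long}. The rows in $Z(u)$ together with $z$ form a coordinate system, and $Z_0\subseteq Z(u)$ by the first property. We may therefore define $h^0$ by $z(h^0)=0$ and
\[
Y_ih^0=\begin{cases}
0&\text{if } i\in Z_0,\\
\gamma&\text{if } i\in Z(u)\setminus Z_0\text{ and } i<j,\\
-1&\text{if } i=j,\\
\gamma+2R^2&\text{if } i\in Z(u)\setminus Z_0\text{ and } i>j.
\end{cases}
\]
Since $\sum_i\gamma_i\le1/31$ and $2R^2\sum_{i>j}\gamma_i\le8\gamma_j/31$, we have
\begin{equation}\label{eq:gain}
c^Th^0\le\frac{\gamma}{31}-\gamma_j+\frac{8\gamma_j}{31}\le-\frac{22}{31}\gamma .
\end{equation}
By (H2), $|h^0|\le3HR^2$. The first property and (H3) then give $h^0=\sum_a\lambda_au_a$ with $\|\lambda\|_1\le3H^2R^2$. Set $h:=\sum_a\lambda_ag_a$. By the choice of $g_1$ and Lemma~\ref{lem:long},
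\begin{equation}\label{eq:close}
\|h\|\le3H^2R^2\|g_1\|\qquad\text{and}\qquad|h-h^0|\le\frac{\gamma}{20R^2}.
\end{equation}

We claim that $h$ is a feasible direction at $\bar x$. By Lemma~\ref{lem:long}, every inequality tight at $\bar x$ is a lower inequality with all of its rows in $Z(u)$. Let $\varphi$ be the linear function on its left side. We must show that $\varphi(h)\ge0$.

If all of its rows lie in $Z_0$, the third property gives $\varphi(g_a)=0$ for every $a$, so $\varphi(h)=0$.

Otherwise, we have $\varphi(h^0)\ge\gamma$. Indeed, if $j$ is not one of its rows, then all terms of $\varphi(h^0)$ are nonnegative and a row outside $Z_0$ contributes at least $\gamma$. If $j$ is one of its rows, then $j$ is not the head. The head is then a later row of the same group, so it lies outside $Z_0$ and contributes at least $\gamma+2R^2$. Row $j$ contributes at least $-2R^2$, and all other terms are nonnegative.

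Finally, since $\eta M\le1$, the absolute value of $\varphi(y)$ is at most $(3+2R^2)|y|\le3R^2|y|$ for every $y$. By \eqref{eq:close}, $\varphi(h)\ge\gamma-3\gamma/20>0$. This proves the claim.

Similarly, the absolute value of $c^Ty$ is at most $(1/31+4\zeta M)|y|\le|y|$. Thus \eqref{eq:gain} and \eqref{eq:close} give $-c^Th\ge\gamma/2$. Combining Lemma~\ref{lem:along} with \eqref{eq:close} and \eqref{eq:flat}, we obtain
\[
\frac\gamma2\le\varepsilon\|h\|\le3H^2R^2\cdot\frac{5\zeta}{\delta}=\frac{\gamma^2}{20HR^2},
\]
a contradiction.
\eoproof\end{proof}

\section{Applications of the Construction}\label{sec:applications}

We now choose the matrix $Y$. The identity matrix defeats any single norm (Section~\ref{sec:single}), and a Vandermonde matrix defeats large collections of norms (Section~\ref{sec:many}). We derive the consequences for choosing representations in Section~\ref{sec:consequences}.

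\subsection{A Single Representation}\label{sec:single}

\begin{theorem}\label{thm:single}
For every $n$ divisible by $4$, there is an $n$-dimensional polytope with at most $2n+1$ facets, a vertex $x_0$, and $n$ objectives, all of polynomial encoding length, with the following property. For every norm, and hence for every representation, one of the objectives requires at least $2^{n/4-1}$ steepest-descent steps from $x_0$.
\end{theorem}
\begin{proof}
Let $Y$ be the identity matrix, let $q=R=2$ and $k=n/4$, and place one pair at each position. We may take $H=n$. Then $P_Y$ is given by $n$ nonnegativity constraints, $n$ folding inequalities, and $z(x)\le1$.

The admissible vectors are the $n$ unit vectors. They span $\R^n$, and for each of them the group that does not contain its nonzero entry is intact. If all of them were easy, then $Z_0=\emptyset$ would contradict Theorem~\ref{thm:key}. Hence one of them is not easy, and Lemma~\ref{lem:count} applies.
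\eoproof\end{proof}

A polytope with $2n+1$ facets has at most $2^{2n+1}$ faces. By Proposition~\ref{prop:faces}, Theorem~\ref{thm:single} is therefore optimal up to the constant in the exponent.

\subsection{Switching between Representations}\label{sec:many}

By Proposition~\ref{prop:onestep}, a polytope with $n$ objectives can be handled by $n$ representations. To defeat a large collection, we need exponentially many objectives, of which any one norm makes only an exponentially small fraction easy. We cannot simply put the admissible vectors in general position, since a cone with few facets has many of its edges in a common facet. This is the reason for the set $Z_0$ in Theorem~\ref{thm:key} and for the use of many groups.

Let $L:=qk$ be the number of positions, let $n:=2L+1$, and let $N\ge n$ be a prime. Identify the positions with distinct elements of the field $\mathbb F_N$. A \textit{word} is the list $\sigma=(\sigma_\pi)$ of values that a polynomial over $\mathbb F_N$ of degree less than $q$ takes at the positions $\pi$. These words form a Reed--Solomon code: there are $N^q$ of them, and any two agree in at most $q-1$ positions.

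Identify $\R^n$ with the real polynomials of degree at most $2L$ in a variable $t$. Let $M:=2LN$, choose integers $t_1<\dots<t_M$, and let $Y_i$ be evaluation at the \textit{node} $t_i$. Then $Y$ has rank $n$, and the constant polynomial $1$ serves as $w$. The pairs are $(1,2),(3,4),\dots,(M-1,M)$. Going through the positions in lexicographic order, we assign $N$ consecutive pairs to each position and label them with the elements of $\mathbb F_N$.

Let $Q_{\pi,\alpha}$ be the monic quadratic whose roots are the two nodes of the pair with position $\pi$ and label $\alpha$. These nodes are consecutive, so $Q_{\pi,\alpha}$ is positive at every other node. For a word $\sigma$, let $u_\sigma$ be the positive multiple of
\[
\prod_{\pi}Q_{\pi,\sigma_\pi}
\]
that has height $1$. The set $Z(u_\sigma)$ consists of exactly one pair at each position. Hence $u_\sigma$ is admissible, and all $q$ groups are intact for it.

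\begin{lemma}\label{lem:generic}
The nodes can be chosen with encoding length polynomial in $n$ and $\log N$ so that the following holds. Let $\Pi$ be a set of $D\ge1$ positions, and take any $2D+1$ words that differ pairwise at every position of $\Pi$. Then the corresponding products $\prod_{\pi\in\Pi}Q_{\pi,\sigma_\pi}$ form a basis of the polynomials of degree at most $2D$.
\end{lemma}
\begin{proof}
Regard the nodes as indeterminates. For a given choice of $\Pi$ and the words, the determinant of the coefficient matrix of the products is a polynomial of degree at most $n^2$ in the nodes. No two of the products share a node. We can therefore specialize them to the basis $t^{2D-i}(t-1)^i$, $0\le i\le2D$, so the determinant is not identically zero.

There are at most $2^LN^{qn}$ such determinants. Let $W:=n^22^{L+1}N^{qn}$, and choose each $t_i$ independently and uniformly from $\{iW+1,\dots,iW+W\}$. By the Schwartz--Zippel lemma \cite{s-80}, each determinant vanishes with probability at most $n^2/W$. Hence none of them vanishes with probability at least $1/2$.
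\eoproof\end{proof}

Fix such nodes. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $q,k\ge1$ and $R\ge2$ be integers, let $n=2qk+1$, and let $N\ge n$ be a prime. There is an $n$-dimensional polytope with at most $nN^2R$ facets, a vertex $x_0$, and a list of $N^q$ objectives with the following property. For any collection of $K$ norms, all but at most
\[
K(n-1)(3n^2R^2)^{q-1}
\]
of the objectives require at least $R^k/2$ steps in every walk from $x_0$ to an optimum in which each step is a steepest-descent step for some norm of the collection. The encoding lengths of the polytope and of each objective are polynomial in $n$, $N$, and $R$.
\end{theorem}
\begin{proof}
Take $P_Y$ with the objectives $c_{u_\sigma}$. It has at most $2LN+LN^2R+1\le nN^2R$ inequalities. Fix a norm, and let $E_0$ be the set of words $\sigma$ for which $u_\sigma$ is easy. By Lemma~\ref{lem:count}, it suffices to show that $E_0$ has at most $(n-1)(3n^2R^2)^{q-1}$ elements. We may assume that $E_0$ is nonempty. Fix one long step for each of its words.

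Consider a word $\sigma\in E_0$ and the pair $(p,r)$ that it selects at a position $\pi$. By Lemma~\ref{lem:long}, a tight folding inequality of this pair can use only one input: $\eta z$ at the first position of a group, and otherwise the input from the pair that $\sigma$ selects at the preceding position. The \textit{pattern} of $\sigma$ at $\pi$ records the indices $e\in\{0,\dots,R\}$ for which \eqref{eq:even} or \eqref{eq:odd} with this input is tight on the step. It also records whether $Y_rx\ge0$ is tight.

At the midpoint of the step, any tight even indices maximize a strictly concave function of $e$ over the even indices. Thus there are at most two of them, and two must be consecutive even numbers. The same holds for the odd indices. If $R_0$ of the indices are even and $R_1$ are odd, the number of possible patterns is therefore at most
\[
2\cdot2R_0\cdot2R_1\le2(R+1)^2\le5R^2 .
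\]

We construct sets of words $E_0\supseteq E_1\supseteq\dots\supseteq E_{q-1}$ and sets of positions $\emptyset=\Pi_0\subset\Pi_1\subset\dots\subset\Pi_{q-1}$. The set $\Pi_i$ has $i$ elements, and all words of $E_i$ have the same label and the same pattern at each position of $\Pi_i$. Given $E_i$ with $i\le q-1$, let $F_i$ be a maximal subset of $E_i$ whose words differ pairwise at every position outside $\Pi_i$.

We claim that $F_i$ has at most $n-1$ words. Suppose not, and let $Z_0$ consist of the $i$ pairs that these words share. We check the three properties in Theorem~\ref{thm:key} for the vectors $u_\sigma$ with $\sigma\in F_i$.
\begin{enumerate}
\item Up to scaling, each $u_\sigma$ is the product of a common polynomial of degree $2i$, whose roots are the nodes of $Z_0$, and a polynomial of degree $2(L-i)$. By Lemma~\ref{lem:generic}, the second factors span all polynomials of degree at most $2(L-i)$. Hence the $u_\sigma$ span $\{x\colon Y_{Z_0}x=0\}$.
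\item Since $i<q$, some group has no position in $\Pi_i$. This group is intact for every word and disjoint from $Z_0$.
\item A lower inequality with all of its rows in $Z_0$ belongs to a shared pair. If it uses an input, that input is $\eta z$ or comes from a shared pair. Whether it is tight is thus determined by a pattern that all the words share.
\end{enumerate}
This contradicts Theorem~\ref{thm:key} and proves the claim.

Now let $i<q-1$. By maximality, every word of $E_i$ agrees with a word of $F_i$ at some position outside $\Pi_i$. There are fewer than $nL\cdot5R^2\le3n^2R^2$ ways to choose a word of $F_i$, a position, and a pattern. Hence some position outside $\Pi_i$, label, and pattern are shared by at least a $1/(3n^2R^2)$ fraction of $E_i$. Let $E_{i+1}$ consist of these words, and add the position to $\Pi_i$ to obtain $\Pi_{i+1}$.

The words of $E_{q-1}$ agree in the $q-1$ positions of $\Pi_{q-1}$, so they differ pairwise at all other positions. Thus $E_{q-1}=F_{q-1}$ has at most $n-1$ words, and the bound on $E_0$ follows.
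\eoproof\end{proof}

Taking $R=n$ gives the form stated in the introduction.

\begin{corollary}\label{cor:tradeoff}
Let $n=2qk+1$. There is an $n$-dimensional polytope with a vertex $x_0$ and a list of objectives such that, for any collection of at most $n^q$ norms, all but an $n^{-3}$ fraction of the objectives require at least $n^k/2$ steps from $x_0$. This holds however the norms are selected along the walk. Each of the linear programs has encoding length at most $n^{C_0}$ for an absolute constant $C_0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $R=n$ and a prime $N$ between $3n^5$ and $6n^5$. The fraction of exceptional objectives is at most $n^q\cdot n(3n^4)^{q-1}/(3n^5)^q<n^{-3}$.
\eoproof\end{proof}

\subsection{Consequences for Choosing a Representation}\label{sec:consequences}

A natural defense against a bad example is to change the representation all the time, for instance by drawing new random row weights before each step. Call a sequence of norms, one for each step, a \textit{schedule}. It may depend on the polytope and the starting vertex in any way, but not on the objective.

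\begin{corollary}\label{cor:schedule}
Let $n=2k^2+1$. On the polytope of Corollary~\ref{cor:tradeoff} with $q=k$, every deterministic or random schedule has an objective for which it takes at least $n^k/2=n^{\Omega(\sqrt n)}$ steps with probability at least $1-n^{-3}$.
\end{corollary}
\begin{proof}
A walk with fewer than $n^k/2$ steps uses only the first $n^k$ norms of the schedule. Apply Corollary~\ref{cor:tradeoff} to these norms, and average over the objectives.
\eoproof\end{proof}

An efficient scheme must therefore let the objective influence the norm, either directly or through the current point as in \cite{ms-00}. The next corollary determines how many different norms such a scheme needs at its disposal.

\begin{corollary}\label{cor:advice}
For every constant $C$, there is an infinite family of $n$-dimensional polytopes, each with a starting vertex and a list of objectives, for which the following holds. The linear programs have encoding length at most $n^{C_0}$, and any collection of norms that allows all of them to be solved in at most $n^C$ steps has $n^{\Omega(n)}$ members. Conversely, on any polytope with $n^{O(1)}$ facets, a collection of $n^{O(n)}$ representations allows every objective to be optimized from every vertex in at most one step.
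\end{corollary}
\begin{proof}
Fix an integer $k\ge\max\{C,0\}+1$ and let $q$ grow in Corollary~\ref{cor:tradeoff}. Then $n^k/2>n^C$, so more than $n^{(n-1)/(2k)}$ norms are needed. For the converse, apply Proposition~\ref{prop:onestep} to each of the $n^{O(n)}$ ordered pairs of vertices.
\eoproof\end{proof}

Finally, in fixed odd dimension the best represent.\hspace{-0.28em}ation is, in the worst case, within a constant factor of the bound that holds for all representations.

\begin{corollary}\label{cor:fixed}
Fix an odd $n\ge3$. For a polytope $P$, let $s(P)$ be the minimum, over all representations of $P$, of the largest number of maximal steepest-descent steps taken for any objective and starting point. The maximum of $s(P)$ over $n$-dimensional polytopes with at most $f$ facets is $\Theta(f^{(n-1)/2})$.
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{prop:faces}. For the lower bound, let $f\ge8n^3$. Apply Theorem~\ref{thm:main} with $q=K=1$, $k=(n-1)/2$, a prime $N$ between $n$ and $2n$, and $R=\lfloor f/(4n^3)\rfloor$. At most $n-1$ of the $N$ objectives are exceptional, so one of them requires $R^k/2=\Omega(f^{(n-1)/2})$ steps.
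\eoproof\end{proof}

\end{document}
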